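\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs,dsfont}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\1}{\mathds{1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Rea}{\mathscr{R}_{\rm ea}}
\newcommand{\tD}{\widetilde{D}}
\newcommand{\tI}{\widetilde{I}}

\title{The Strong Converse Exponent of Entanglement-Assisted Rate-Distortion Coding for Mixed States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

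\begin{abstract}
We study lossy compression of a finite-dimensional, memoryless, mixed-state source when entanglement is free and the encoder holds arbitrary side information. Khanian, Kuroiwa and Leung found the optimal qubit rate for every convex distortion under a per-copy error criterion, and asked for a strong converse under a global criterion. We prove this strong converse in the assisted setting and determine its exponent exactly. At every rate and distortion level, the best fidelity between the decoded block and a product of states of admissible distortion is $2^{-nE-O(\sqrt{n\log n})}$. The exponent $E$ has a single-letter formula, and it is positive precisely below the rate-distortion function. For distortions given by an observable, we obtain the same conclusions for the probability that the measured distortion meets the prescribed level. Both exponents are also determined for entanglement-assisted transmission over any finite-dimensional memoryless quantum channel. The proofs rest on a duality between the sandwiched R\'enyi mutual informations of completely positive maps at conjugate orders.
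\end{abstract}

\tableofcontents

\section{Introduction}

\textit{Quantum data compression} asks how many qubits are needed to reproduce a source together with its correlations with a reference system. Schumacher answered this question for pure-state sources \cite{Schumacher}. For mixed states, the answer depends on what the encoder knows. Koashi and Imoto found the rate of \textit{blind} compression of an ensemble, in which the encoder receives only the signal \cite{KI}. Khanian and Winter extended their result to quantum references and to entanglement assistance \cite{KWmixed}. \textit{Rate-distortion theory}, brought to the quantum setting by Barnum \cite{Barnum}, allows each copy to be reproduced imperfectly. With free entanglement, its optimal rates are minimized mutual informations \cite{DHW,WDHW,KWqsr}.

Khanian, Kuroiwa and Leung developed this theory for ensembles of mixed states with side information at the encoder \cite{KKL}. Their entanglement-assisted theorem states that the least qubit rate for a convex per-copy distortion $\Delta$ is
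\begin{equation}\label{eq:Rea}
\Rea(D)=\min\Big\{\tfrac12 I(B:K)_{\cN(\psi)}\;:\;\cN\text{ a channel},\ \Delta(\cN(\rho))\le D\Big\}.
\end{equation}
Here $\rho$ is the source, $\psi$ is its purification, $B$ is the output, and $K$ is everything in $\psi$ that the encoder does not hold. The distortion tests only a subsystem $X$ of $K$. A related formula for channel simulation with a mixed reference appears in \cite{KL}. The paper \cite{KKL} closes by listing strong converses under a global error criterion as open problems, the assisted case among them.

There has been progress on this question along two lines. For mixed sources, following bounds of Khanian \cite{Khanian}, Kuroiwa proved that the fidelity of blind compression decays exponentially below the optimal rate, with or without entanglement \cite{Kuroiwa}. A strong converse for state redistribution of visible ensembles is given in \cite{VisibleQSR}. Separately, \emph{exact} strong converse exponents have been found for tasks in which the whole purifying system is tested: state merging \cite{BCRT}, state splitting and decoupling \cite{Splitting,Decoupling}, and channel simulation \cite{Simulation}. For lossy coding, the classical exponent has long been known \cite{CK}, and one-shot quantum bounds were derived in \cite{DRRW}. To our knowledge, the exact exponent has not been determined for blind compression of general mixed states, even at $D=0$, or for general entanglement-assisted rate-distortion coding.

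The results for purified sources do not directly settle the mixed case. When only $X$ is tested, a code for $n$ copies may aim at any extension of the target from $B^nX^n$ to $B^nK^n$. This extension may be entangled across all $n$ copies, so a single-letter formula requires an additivity theorem.

In this paper we determine the assisted exponent for all finite-dimensional sources, all side information at the encoder, and all distortions allowed in \cite{KKL}. Let $F_n(R,D)$ be the largest fidelity, at qubit rate $R$, between the decoded block and a product of states of distortion at most $D$. Theorem~\ref{thm:fidelity} states that
\[
2^{-nE_F(R,D)-c\sqrt{n\log n}}\le F_n(R,D)\le 2^{-nE_F(R,D)},
\]
where $c$ depends only on dimensions and
\begin{equation}\label{eq:intro}
E_F(R,D)=\sup_{0<\theta<1}\ \min_{\cN,\ \tau:\,\Delta(\tau)\le D}
\Big\{\log w_\theta(\cN)-\log F(\cN(\rho),\tau)-2\theta R\Big\}.
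\end{equation}
The minimum runs over nonzero completely positive maps $\cN$ on one copy, which need not preserve the trace. For a channel, $\theta^{-1}\log w_\theta(\cN)$ is its sandwiched R\'enyi mutual information of order $1/(1-\theta)$. The exponent is positive if and only if $R<\Rea(D)$. Thus \eqref{eq:Rea} is a sharp threshold, and \eqref{eq:intro} gives the exact rate of decay below it.

When the distortion is the expectation of an observable, one can also ask for the probability that its measured average is at most $D$. Theorem~\ref{thm:excess} gives the exponent of this probability. Theorem~\ref{thm:noisy} extends both formulas to a noisy memoryless channel. It shows that separate source and channel coding attains the optimal strong converse exponent.

The main step is to identify the dual of $w_\theta$ as $w_{1-\theta}$ with input and output exchanged. This is a version of Pisier's duality for vector-valued Schatten norms \cite{Pisier}, with an additional optimization over an output state. It lets us use the multiplicativity theorem of Devetak, Junge, King and Ruskai \cite{DJKR} twice, once for the code and once for the test applied to its output. The use of that theorem for assisted strong converses goes back to Gupta and Wilde \cite{GW}. Passing from multiplicativity of a dual quantity to multiplicativity of an optimized fidelity follows the pattern of \cite{BT,FFF}. Our codes use rejection sampling, in the spirit of the rounding schemes of Oufkir, Fawzi and Berta \cite{OFB}.

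Section~\ref{sec:background} collects the known results that we use, and Section~\ref{sec:setup} defines the coding problem. Section~\ref{sec:results} contains the theorems, with evaluations for visible and blind sources. Section~\ref{sec:discussion} discusses their scope. Four technical lemmas are proved in the Appendix.

\section{Background and Notations}\label{sec:background}

All systems are finite-dimensional, $|B|$ is the dimension of $B$, and $\pi^B=\1/|B|$. Logarithms have base $2$, and $\|\cdot\|_p$ is the Schatten norm. Identity operators and identity maps on spectator systems are usually omitted. Negative powers of a singular operator are taken on its support. Every positive operator $Y^{BX}$ satisfies
\begin{equation}\label{eq:dim}
Y^{BX}\le |B|^2\,\pi^B\otimes Y^X .
\end{equation}

We identify a completely positive (CP) map $\cN:S\to B$ with its Choi operator $N=\sum_{i,j}\ket{i}\bra{j}\otimes\cN(\ket{i}\bra{j})\ge0$. The map is trace non-increasing if $\Tr_BN\le\1$, and it is a channel if equality holds. If a pure input $\varphi^{KS}$ has reference marginal $\alpha$, then $\cN(\varphi)=\alpha^{1/2}N\alpha^{1/2}$, after a suitable isometric identification of the reference with a copy of $S$. Every state $\alpha$ arises in this way.

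The fidelity of positive operators is $F(Y,\tau)=\|Y^{1/2}\tau^{1/2}\|_1^2$. It is multiplicative under tensor products. As a function of $Y$ it is monotone and homogeneous of degree one, and $\sqrt F$ is concave and subadditive.

\begin{lemma}[\cite{Alberti}]\label{lem:alberti}
For positive operators $Y$ and $\tau$,
\[
\sqrt{F(Y,\tau)}=\inf_{Z>0}\tfrac12\big(\Tr YZ+\Tr\tau Z^{-1}\big),
\qquad
F(Y,\tau)=\inf_{Z>0}(\Tr YZ)(\Tr\tau Z^{-1}).
\]
\end{lemma}

Throughout, $\theta\in(0,1)$ and $p=1/(1-\theta)$. For states $\xi,\eta$ with the support of $\xi$ inside that of $\eta$, the sandwiched R\'enyi divergence \cite{MDSFT,WWY} is
\[
\tD_p(\xi\|\eta)=\tfrac1\theta\log\big\|\eta^{-\theta/2}\xi\,\eta^{-\theta/2}\big\|_p .
\]
It obeys data processing and is at least the relative entropy. It is at most $\log L$ if $\xi\le L\eta$, and it does not increase when $\eta$ increases in the operator order \cite{MDSFT,Beigi}. The sandwiched mutual information of a channel is
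\[
\tI_p(\cW)=\max_{\varphi}\inf_{\sigma}\tD_p\big(\cW(\varphi)\,\big\|\,\varphi^K\otimes\sigma\big),
\]
where $\varphi$ is a pure input with reference $K$ and $\sigma$ is a state on the output. As $p\downarrow1$ it decreases to the entanglement-assisted classical capacity $C_E(\cW)$ \cite{GW}.

\begin{theorem}[Multiplicativity of the completely bounded $1\to p$ norm \cite{DJKR}]\label{thm:djkr}
For $N^{SB}\ge0$, let $\nu_p(N)=\max_\alpha\|\alpha^{1/(2p)}N\alpha^{1/(2p)}\|_p$, where $\alpha$ ranges over states on $S$. Then $\nu_p(N_1\otimes N_2)=\nu_p(N_1)\,\nu_p(N_2)$.
\end{theorem}

\begin{theorem}[State redistribution without side information at the decoder \cite{DY}]\label{thm:qsr}
Let $\psi^{KS}$ be pure, let $\cN:S\to B$ be a channel, and let $R>\frac12I(B:K)_{\cN(\psi)}$. With free entanglement and at most $nR$ transmitted qubits, the holder of $S^n$ can deliver $B^n$ so that the state on $B^nK^n$ has fidelity tending to one with $\cN(\psi)^{\otimes n}$.
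\end{theorem}

The next result is needed only in Section~\ref{sec:noisy}.

\begin{theorem}[\cite{GW,LY}]\label{thm:ly}
Let $r>0$. The best average success probability for sending $mr$ bits through $m$ uses of $\cW$ with free entanglement has exponent $\sup_{0<\theta<1}\theta\,(r-\tI_p(\cW))$ as $m\to\infty$.
\end{theorem}

We also use Sion's minimax theorem \cite{Sion}, and Lieb's theorem that $\Tr[\beta^\theta Y^\dagger\alpha^{1-\theta}Y]$ is jointly concave in the positive operators $\alpha,\beta$ \cite{Lieb}.

\section{Setup for Rate-Distortion Coding with Global Error}\label{sec:setup}

The source is a state $\rho^{AJX}$. The sender, Alice, holds the signal $A$ and the side information $J$, and we write $S=AJ$. The reference $X$ is inaccessible. The ensembles of \cite{KKL} are the states $\sum_xp_x\rho_x^{AJ}\otimes\proj{x}^X$, but we do not need $X$ to be classical. We fix a purification $\psi^{SK}$ in which $X$ is a subsystem of $K$. For a map $\cN:S\to B$, the operator $\cN(\rho)$ acts on $BX$, and $\cN(\psi)$ acts on $BK$.

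The receiver, Bob, produces a system $B\cong A$. As in \cite{KKL}, a \textit{distortion} is a continuous, convex, non-negative function $\Delta$ on the states of $BX$ that vanishes on the ideal output $\rho^{BX}$. It is \textit{faithful} if it vanishes nowhere else. The function $\Rea(D)$ is given by \eqref{eq:Rea}.

A code of length $n$ and qubit rate $R\ge0$ consists of an arbitrary shared state $\Phi^{A_0B_0}$, an encoding channel $S^nA_0\to M$ with $|M|\le2^{nR}$, and a decoding channel $MB_0\to B^n$. Together they form a channel $\cN_n:S^n\to B^n$. We judge its output by two global criteria.

\begin{definition}
For $D\ge0$, the optimal \emph{global fidelity} is
\[
F_n(R,D)=\sup F\big(\cN_n(\rho^{\otimes n}),\ \tau_1\otimes\dots\otimes\tau_n\big).
\]
The supremum is over codes of rate $R$ and states $\tau_i^{B_iX_i}$ with $\max_i\Delta(\tau_i)\le D$ (worst-case version) or $\frac1n\sum_i\Delta(\tau_i)\le D$ (average version).

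If $\Delta(\tau)=\Tr H\tau$ for an observable $H^{BX}\ge0$, let $H_n=\sum_iH^{B_iX_i}$, and let $\{H_n\le nD\}$ be its spectral projector for $[0,nD]$. The optimal \emph{success probability} is
\[
P_n(R,D)=\sup\Tr\big[\cN_n(\rho^{\otimes n})\,\{H_n\le nD\}\big],
\]
where the supremum is over codes of rate $R$.
\end{definition}

For a faithful distortion, $F_n(R,0)$ is the usual block fidelity of mixed-state compression. The quantity $1-P_n$ is the excess-distortion probability studied in \cite{DRRW}.

The exponents are expressed through two weights.

\begin{definition}\label{def:weights}
For positive operators $N,G$ on $SB$, and states $\alpha$ on $S$ and $\sigma$ on $B$, put
\begin{align*}
f_N(\alpha,\sigma)&=\big\|N^{1/2}(\alpha^{1-\theta}\otimes\sigma^{-\theta})N^{1/2}\big\|_{1/(1-\theta)},
&w_\theta(N)&=\inf_{\sigma>0}\max_\alpha f_N(\alpha,\sigma),\\
g_G(\alpha,\sigma)&=\big\|G^{1/2}(\alpha^{\theta-1}\otimes\sigma^{\theta})G^{1/2}\big\|_{1/\theta},
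&h_\theta(G)&=\inf_{\alpha>0}\max_\sigma g_G(\alpha,\sigma).
\end{align*}
We write $\cB_\theta=\{N\ge0:w_\theta(N)\le1\}$.
\end{definition}

Both weights are monotone and homogeneous of degree one, and $h_\theta$ is $w_{1-\theta}$ with $S$ and $B$ exchanged. If $\alpha^{1/2}N\alpha^{1/2}=t\xi$ with $t>0$ and $\xi$ a state, then
\begin{equation}\label{eq:renyi}
f_N(\alpha,\sigma)=t\,2^{\theta\tD_p(\xi\|\alpha\otimes\sigma)} .
\end{equation}
If $\alpha^{1/2}N\alpha^{1/2}=0$, then $f_N(\alpha,\sigma)=0$.

Finally, to an operator $Z^{BX}\ge0$ we associate $G_Z=\Tr_X[(\rho^{SX})^{T_S}Z^{BX}]$, where $T_S$ is the partial transpose. For all CP maps on one copy and on $n$ copies, respectively,
\begin{equation}\label{eq:pairing}
\Tr G_ZN=\Tr Z\,\cN(\rho),\qquad
\Tr G_Z^{\otimes n}N_n=\Tr Z^{\otimes n}\cN_n(\rho^{\otimes n}).
\end{equation}
The first identity shows that $G_Z\ge0$.

\section{Main results}\label{sec:results}

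We first state the properties of the weights on which the proofs depend. We then treat the global fidelity, the success probability, and noisy channels in turn.

\subsection{Weights and Subcodes}

\begin{lemma}[Duality]\label{lem:dual}
The weights have the following properties.
\begin{enumerate}
\item[(i)] For a channel $\cW$, $\log w_\theta(\cW)=\theta\tI_p(\cW)$.
\item[(ii)] $w_\theta(N_1\otimes N_2)\le w_\theta(N_1)w_\theta(N_2)$ and $h_\theta(G_1\otimes G_2)\le h_\theta(G_1)h_\theta(G_2)$.
\item[(iii)] $\|\Tr_BN\|_\infty\le(|S||B|)^\theta\,w_\theta(N)$.
\item[(iv)] The set $\cB_\theta$ is compact and convex, and $h_\theta(G)=\max_{N\in\cB_\theta}\Tr GN$. In particular, $\Tr GN\le h_\theta(G)\,w_\theta(N)$.
\end{enumerate}
\end{lemma}

Our codes are assembled from maps that need not preserve the trace.

\begin{definition}
A \emph{subcode of size $L$} is a CP map whose Choi operator satisfies $\Tr_BN\le\1$ and $N\le L\,\1\otimes\sigma$ for some state $\sigma$ on its output.
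\end{definition}

Sizes multiply under tensor products. Multiplying a subcode by $u\in(0,1]$ multiplies its size by $u$. By \eqref{eq:dim}, every trace non-increasing CP map with output $B$ is a subcode of size $|B|^2$.

\begin{lemma}[Weight of a code]\label{lem:code}
A subcode of size $L$ has $w_\theta\le L^\theta$. If a channel $\cN$ is obtained from one use of a channel $\cW$ by entanglement-assisted encoding and decoding, then $w_\theta(\cN)\le w_\theta(\cW)$. In particular, a code of length $n$ and rate $R$ has $w_\theta(\cN_n)\le2^{2\theta nR}$.
\end{lemma}

Call a non-negative function $s$ of positive operators a \textit{score} if it is monotone and homogeneous of degree one, and $\sqrt s$ is subadditive. Examples are $N\mapsto F(\cN(\rho),\tau)$ and $N\mapsto\Tr GN$ with $G\ge0$.

\begin{lemma}[Splitting]\label{lem:split}
There is a constant $c_0$, depending only on $|S|$ and $|B|$, with the following property. For every $\theta$, every $N\in\cB_\theta$, every $k\ge1$ and every score $s$ on $S^kB^k$, there is a subcode $N'$ on $k$ copies, of some size $L\ge1$, such that
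\[
s(N')\ge(k+1)^{-c_0}\,L^\theta\,s(N^{\otimes k}).
\]
\end{lemma}

\begin{lemma}[Rounding]\label{lem:round}
Let $N$ be a subcode of size $L$, where $L$ is a positive integer. There is an entanglement-assisted protocol, with one classical message taking $L$ values, whose Choi operator is at least $N/8$.
\end{lemma}

These four lemmas are proved in the Appendix. One more lemma connects small values of $\theta$ to the mutual information.

\begin{lemma}\label{lem:limit}
For each $\theta$ let $N_\theta\in\cB_\theta$, and suppose that $\cN_\theta(\psi)=t_\theta\xi_\theta$ with $t_\theta>0$ and $\xi_\theta$ a state. Then
\begin{equation}\label{eq:t}
t_\theta\le2^{-\theta I(B:K)_{\xi_\theta}}\le1 .
\end{equation}
If $t_\theta\to1$ as $\theta\to0$, then there is a channel $\cN$ such that $\xi_\theta\to\cN(\psi)$ along some sequence $\theta\to0$.
\end{lemma}

\begin{proof}
For every $\sigma$ we have $\tD_p(\xi_\theta\|\psi^K\otimes\sigma)\ge I(B:K)_{\xi_\theta}$, because the mutual information is the least relative entropy to a product state. So \eqref{eq:renyi} gives \eqref{eq:t}.

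By Lemma~\ref{lem:dual}(iii), the maps $\cN_\theta$ converge along a sequence to a trace non-increasing map $\cN_0$, and $\Tr\cN_0(\psi)=1$. The map $Y\mapsto(\Tr Y-\Tr\cN_0(Y))\,\pi^B$ is CP. Its output on $\psi$ has trace zero and hence vanishes. Adding this map to $\cN_0$ gives the required channel.
\end{proof}

\subsection{Strong Converse Exponent for the Global Fidelity}

Define
\begin{align}
e_F(\theta,D)&=-\log\max\big\{F(\cN(\rho),\tau)\;:\;N\in\cB_\theta,\ \Delta(\tau)\le D\big\},\label{eq:eF}\\
E_F(R,D)&=\sup_{0<\theta<1}\big\{e_F(\theta,D)-2\theta R\big\}.\notag
\end{align}
By homogeneity this agrees with \eqref{eq:intro}. We have $e_F\ge0$ by \eqref{eq:t}. We also have $e_F\le2\log|B|$. Indeed, the channel that always outputs $\pi^B$ is a subcode of size one, and by \eqref{eq:dim} its output satisfies
\begin{equation}\label{eq:filler}
\pi^B\otimes\rho^X\ge|B|^{-2}\rho^{BX}.
\end{equation}

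\begin{theorem}[Exponent of the global fidelity]\label{thm:fidelity}
Consider any source and distortion as in Section~\ref{sec:setup}, with free entanglement. For all $R\ge0$, $D\ge0$ and $n\ge2$, both the worst-case and the average version of $F_n$ satisfy
\[
2^{-nE_F(R,D)-c\sqrt{n\log n}}\le F_n(R,D)\le2^{-nE_F(R,D)},
\]
where $c$ depends only on $|S|$ and $|B|$. Moreover, $E_F(R,D)>0$ if $R<\Rea(D)$, and $E_F(R,D)=0$ otherwise.
\end{theorem}

\begin{proof}
Write $E=E_F(R,D)$. It suffices to prove the lower bound for the worst-case version and the upper bound for the average version. After these two bounds we locate the threshold.

\emph{Achievability.} Fix a block length $k$. For integers $0\le r\le\lceil2k\log|B|\rceil$, let
\[
\phi(r)=\log\max F\big(\cN'(\rho^{\otimes k}),\tau^{\otimes k}\big),
\]
where $\cN'$ ranges over subcodes of size $2^r$ on $k$ copies, and $\Delta(\tau)\le D$. The maximum exists by compactness, and $-2k\log|B|\le\phi(r)\le0$.

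Given $\theta$, take an optimal pair $(N,\tau)$ in \eqref{eq:eF}. Apply Lemma~\ref{lem:split}, with the fidelity to $\tau^{\otimes k}$ as the score. The resulting subcode of size $L$ also has size $2^r$ for some allowed integer $r\le\log L+1$. Hence, with $c_1=c_0+1$,
\begin{equation}\label{eq:block}
\max_r\{\phi(r)-\theta r\}\ge-k\,e_F(\theta,D)-c_1\log(k+1).
\end{equation}
It follows that
\[
\max_r\{\phi(r)-\theta(r-2kR)\}\ge-kE-c_1\log(k+1)
\]
for $\theta\in(0,1)$, and by continuity for $\theta\in[0,1]$. We replace the maximum over $r$ by a maximum over distributions $\mu$ of $r$, and exchange it with the minimum over $\theta$. This gives a distribution with
\begin{equation}\label{eq:mix}
\EE_\mu\phi-(\EE_\mu r-2kR)_+\ge-kE-c_1\log(k+1).
\end{equation}
By Carath\'eodory's theorem we may assume that $\mu$ is supported on at most three points.

For each $r$ in the support, use an optimal subcode and target for $\phi(r)$ on $\lfloor\mu(r)n/k\rfloor$ blocks. At most $3k$ copies remain. On each of these, output $\pi^B$ and take $\rho^{BX}$ as the target. Every single-copy target now has distortion at most $D$. Put $y=\frac nk(\EE_\mu r-2kR)_+$. The tensor product of the chosen maps is a subcode of size $2^{2nR+y}$. Since $\phi\le0$, and by \eqref{eq:filler}, the logarithm of its fidelity is at least $\frac nk\EE_\mu\phi-6k\log|B|$.

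Multiply this subcode by $2^{-y-2}$. The result has size $2^{2nR}/4\le\lfloor2^{nR}\rfloor^2$. Lemma~\ref{lem:round} converts it into a protocol with $\lfloor2^{nR}\rfloor^2$ classical messages, at the cost of a factor $8$ in the fidelity. Superdense coding turns this protocol into a code of qubit rate $R$. By \eqref{eq:mix},
\[
\log F_n(R,D)\ge-nE-c_1\frac nk\log(k+1)-6k\log|B|-5 .
\]
The choice $k=\lceil\sqrt{n\log n}\,\rceil$ proves the lower bound.

\emph{Converse.} We first dualize the single-letter problem. For a state $\tau^{BX}$,
\begin{align*}
\max_{N\in\cB_\theta}\sqrt{F(\cN(\rho),\tau)}
&=\max_{N\in\cB_\theta}\inf_{Z>0}\tfrac12\big(\Tr G_ZN+\Tr\tau Z^{-1}\big)\\
&=\inf_{Z>0}\tfrac12\big(h_\theta(G_Z)+\Tr\tau Z^{-1}\big).
\end{align*}
The first line is Lemma~\ref{lem:alberti}. The second uses Lemma~\ref{lem:dual}(iv) and Sion's theorem: the expression is affine in $N$ and convex in $Z$, and $\cB_\theta$ is compact and convex. Optimizing the scale of $Z$ yields
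\begin{equation}\label{eq:fiddual}
\max_{N\in\cB_\theta}F(\cN(\rho),\tau)=\inf_{Z>0}h_\theta(G_Z)\,\Tr\tau Z^{-1}.
\end{equation}

Now let $\cN_n$ be any CP map on $n$ copies, and suppose that $\frac1n\sum_i\Delta(\tau_i)\le D$. The state $\bar\tau=\frac1n\sum_i\tau_i$ satisfies $\Delta(\bar\tau)\le D$ by convexity. For every $Z>0$,
\begin{align*}
F\big(\cN_n(\rho^{\otimes n}),\tau_1\otimes\dots\otimes\tau_n\big)
&\le\Tr\big[G_Z^{\otimes n}N_n\big]\prod_{i=1}^n\Tr\tau_iZ^{-1}\\
&\le w_\theta(N_n)\,h_\theta(G_Z)^n\prod_{i=1}^n\Tr\tau_iZ^{-1}\\
&\le w_\theta(N_n)\,\big(h_\theta(G_Z)\,\Tr\bar\tau Z^{-1}\big)^n .
\end{align*}
The first inequality uses Lemma~\ref{lem:alberti} with $Z^{\otimes n}$, together with \eqref{eq:pairing}. The second uses parts (iv) and (ii) of Lemma~\ref{lem:dual}. The third is the inequality of arithmetic and geometric means. Taking the infimum over $Z$ and applying \eqref{eq:fiddual}, we obtain
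\begin{equation}\label{eq:convF}
F\big(\cN_n(\rho^{\otimes n}),\tau_1\otimes\dots\otimes\tau_n\big)\le w_\theta(N_n)\,2^{-n\,e_F(\theta,D)} .
\end{equation}
For a code of rate $R$, Lemma~\ref{lem:code} gives $w_\theta(N_n)\le2^{2\theta nR}$. Optimizing over $\theta$ proves the upper bound.

\emph{Threshold.} Since $e_F\ge0$, letting $\theta\to0$ shows that $E\ge0$. If $R>\Rea(D)$, we apply Theorem~\ref{thm:qsr} to an optimal channel in \eqref{eq:Rea}. Then $F_n\to1$, and the upper bound forces $E=0$. The function $E_F$ is Lipschitz in $R$, so it also vanishes at $R=\Rea(D)$.

Conversely, suppose that $E=0$. For each $\theta$, an optimal pair $(N_\theta,\tau_\theta)$ in \eqref{eq:eF} then satisfies, in the notation of Lemma~\ref{lem:limit},
\[
t_\theta\,F(\xi_\theta^{BX},\tau_\theta)\ge2^{-2\theta R}.
\]
By \eqref{eq:t}, this implies $I(B:K)_{\xi_\theta}\le2R$. It also implies that $t_\theta$ and $F(\xi^{BX}_\theta,\tau_\theta)$ tend to one as $\theta\to0$. Lemma~\ref{lem:limit} and continuity give a channel $\cN$ with $I(B:K)_{\cN(\psi)}\le2R$ and $\Delta(\cN(\rho))\le D$. Therefore $R\ge\Rea(D)$.
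\end{proof}

We illustrate the formula at the two extremes of side information. In both cases $\Delta$ is faithful and $D=0$.

\subsubsection{Visible Compression}

Here the optimization over maps can be carried out explicitly.

\begin{corollary}
Let $\rho^{AJX}=\sum_xp_x\,\rho_x^A\otimes\proj x^J\otimes\proj x^X$, and let $\Delta$ be faithful. Then
\[
e_F(\theta,0)=-2\log\max_\sigma\sum_xp_x\big\|\rho_x^{1/2}\sigma^{\theta/2}\big\|_{2/(1+\theta)} .
\]
\end{corollary}

\begin{proof}
Fix $\sigma>0$ and put $Y_x=\sigma^{-\theta/2}\cN(\rho_x\otimes\proj x)\,\sigma^{-\theta/2}$. Taking pure states $\alpha$ and using convexity of the norm, we find $\max_\alpha f_N(\alpha,\sigma)\ge\max_x\|Y_x\|_p$.

Any positive operators $Y_x$ are realized by a map that measures $J$, discards $A$, and prepares $\sigma^{\theta/2}Y_x\sigma^{\theta/2}$. For this map the last bound is an equality. Indeed, $f_N$ is concave in $\alpha$ (see the proof of Lemma~\ref{lem:dual}) and invariant under unitaries on $A$ controlled by $J$. We may therefore take $\alpha=\sum_xq_x\pi^A\otimes\proj x$, which gives $f_N^p=\sum_xq_x\|Y_x\|_p^p$.

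It remains to maximize $\sqrt F=\sum_xp_x\|\rho_x^{1/2}\sigma^{\theta/2}Y_x^{1/2}\|_1$ subject to $\|Y_x^{1/2}\|_{2p}\le1$. H\"older's inequality and its equality case give the result, since $2/(1+\theta)$ is conjugate to $2p$.
\end{proof}

\subsubsection{Blind Compression}

Let $J$ be trivial, and take the six equiprobable qubit states $(\1\pm vP)/2$, where $P$ is one of the three Pauli matrices and $0<v\le1$. They span the operator space, so only the identity channel preserves them. Hence $\Rea(0)=1$ for every $v$.

\begin{corollary}
For this ensemble and a faithful distortion,
\[
e_F(\theta,0)=2\theta-\log\max_{-1/3\le u\le1}\frac{1+uv^2+\sqrt{(1-v^2)(1-u^2v^2)}}{2\,\|q_u\|_{1/(1-\theta)}},
\qquad q_u=\tfrac14(1+3u,1-u,1-u,1-u).
\]
\end{corollary}

\begin{proof}
The Clifford group permutes the ensemble. The set $\cB_\theta$ is convex and invariant under local unitaries, and $\sqrt F$ is concave. We may therefore average $\cN$ over this group, which makes it a multiple of a depolarizing channel.

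The channel that multiplies Bloch vectors by $u$ has Choi eigenvalues $2q_u$. Since $f_N$ is invariant, concave in $\alpha$ and convex in $\sigma$, the pair $(\pi,\pi)$ is a saddle point. Thus $w_\theta=4^\theta\|q_u\|_p$. The numerator in the statement is twice the fidelity of two qubit states with Bloch coordinates $v$ and $uv$ on a common axis.
\end{proof}

The choice $u=0$ gives $E_F(R,0)\le-\log\frac{1+\sqrt{1-v^2}}2$. As $v\to0$ the threshold stays at one qubit, while the exponent tends to zero uniformly in $R$.

\subsection{Strong Converse Exponent for a Distortion Observable}

Let $\Delta(\tau)=\Tr H\tau$ with $H\ge0$ and $\Tr H\rho^{BX}=0$. Write $G(\lambda)=G_Z$ for $Z=2^{-\lambda H}$, and define
\[
e_P(\theta,D)=\sup_{\lambda\ge0}\big\{-\log h_\theta(G(\lambda))-\lambda D\big\},
\qquad
E_P(R,D)=\sup_{0<\theta<1}\big\{e_P(\theta,D)-2\theta R\big\}.
\]
By Lemma~\ref{lem:dual}(iv), \eqref{eq:t} and \eqref{eq:filler}, we have $|B|^{-2}\le h_\theta(G(\lambda))\le1$. Hence $0\le e_P\le2\log|B|$.

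\begin{theorem}[Exponent of the success probability]\label{thm:excess}
Consider any source as in Section~\ref{sec:setup}, with free entanglement and a distortion observable $H$ as above. For all $R\ge0$, $D\ge0$ and $n\ge2$,
\[
2^{-nE_P(R,D)-c\sqrt{n\log n}}\le P_n(R,D)\le2^{-nE_P(R,D)},
\]
where $c$ depends only on $|S|$, $|B|$ and $|X|$. Moreover, $E_P(R,D)>0$ if $R<\Rea(D)$, and $E_P(R,D)=0$ otherwise.
\end{theorem}

\begin{proof}
Write $E=E_P(R,D)$, which is non-negative.

\emph{Achievability.} For an integer $0\le r\le\lceil2k\log|B|\rceil$ and an eigenvalue $d$ of $H_k$, let
\[
\phi(r,d)=\log\max\Tr\big[\cN'(\rho^{\otimes k})\{H_k=d\}\big],
\]
where $\cN'$ ranges over subcodes of size $2^r$. We keep only the pairs $(r,d)$ for which this is finite.

Take $N\in\cB_\theta$ with $\Tr G(\lambda)N=h_\theta(G(\lambda))$, and apply Lemma~\ref{lem:split} to the score
\[
\Tr G(\lambda)^{\otimes k}N'=\sum_d2^{-\lambda d}\Tr\big[\cN'(\rho^{\otimes k})\{H_k=d\}\big].
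\]
The sum has at most $(k+1)^{|B||X|}$ terms. Keeping the largest one gives
\begin{equation}\label{eq:blockP}
\max_{r,d}\{\phi(r,d)-\theta r-\lambda d\}\ge k\log h_\theta(G(\lambda))-c_2\log(k+1),
\end{equation}
with $c_2=c_1+|B||X|$. Consequently, for all $\theta\in[0,1]$ and $\lambda\ge0$,
\[
\max_{r,d}\{\phi(r,d)-\theta(r-2kR)-\lambda(d-kD)\}\ge-kE-c_2\log(k+1).
\]
By Sion's theorem there is one distribution $\mu$ of $(r,d)$ under which the mean of the expression in braces obeys this bound for all $\theta$ and $\lambda$. Letting $\lambda\to\infty$, and then setting $\lambda=0$, we find
\[
\EE_\mu d\le kD,\qquad
\EE_\mu\phi-(\EE_\mu r-2kR)_+\ge-kE-c_2\log(k+1).
\]
We may assume that $\mu$ is supported on at most four points.

Use an optimal subcode for $(r,d)$ on $\lfloor\mu(r,d)n/k\rfloor$ blocks, and output $\pi^B$ on the at most $4k$ remaining copies. By \eqref{eq:filler}, each remaining copy gives the outcome $H=0$ with probability at least $|B|^{-2}$. If this happens for all of them, and every block gives its assigned outcome $d$, then the total distortion is at most $\frac nk\EE_\mu d\le nD$. Scaling and rounding the product subcode as in Theorem~\ref{thm:fidelity} gives
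\[
\log P_n(R,D)\ge-nE-c_2\frac nk\log(k+1)-8k\log|B|-5 .
\]
We again take $k=\lceil\sqrt{n\log n}\,\rceil$.

\emph{Converse.} For $\lambda\ge0$ we have $\{H_n\le nD\}\le2^{\lambda nD}(2^{-\lambda H})^{\otimes n}$. By \eqref{eq:pairing} and Lemma~\ref{lem:dual}, every CP map therefore satisfies
\begin{equation}\label{eq:convP}
\Tr\big[\cN_n(\rho^{\otimes n})\{H_n\le nD\}\big]
\le\inf_{\lambda\ge0}2^{\lambda nD}h_\theta(G(\lambda))^n\,w_\theta(N_n)
=w_\theta(N_n)\,2^{-n\,e_P(\theta,D)} .
\end{equation}
Lemma~\ref{lem:code} completes the proof of the upper bound.

\emph{Threshold.} Let $R>\Rea(D)$, and let $\cN$ be optimal in \eqref{eq:Rea}. In the state $\cN(\rho)^{\otimes n}$, the observable $H_n$ is a sum of bounded i.i.d.\ variables of mean at most $D$. By the central limit theorem, or trivially if the variance is zero, it is at most $nD$ with probability at least $\frac12-o(1)$. Theorem~\ref{thm:qsr} then gives $P_n\ge\frac12-o(1)$, so $E=0$. Continuity in $R$ extends this to $R=\Rea(D)$.

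Conversely, suppose that $E=0$. Fix $\gamma\ge0$ and set $\lambda=\gamma\theta$. By Lemma~\ref{lem:dual}(iv) there is $N_\theta\in\cB_\theta$ with
\[
t_\theta\Tr\big[\xi_\theta\,2^{-\gamma\theta H}\big]\ge2^{-\theta(\gamma D+2R)} .
\]
Since $H\ge0$, this forces $t_\theta\to1$. Taking logarithms, using \eqref{eq:t} and dividing by $\theta$, we get
\[
I(B:K)_{\xi_\theta}+\gamma\,(\Tr H\xi_\theta-D)\le2R+O(\theta).
\]
By Lemma~\ref{lem:limit},
\[
\sup_{\gamma\ge0}\ \min_{\cN\text{ channel}}\big\{I(B:K)_{\cN(\psi)}+\gamma\,(\Tr H\cN(\rho)-D)\big\}\le2R .
\]
The mutual information is convex in the channel \cite{DHW}. Sion's theorem thus identifies the left side with $2\Rea(D)$.
\end{proof}

\subsection{Transmission over a Noisy Channel}\label{sec:noisy}

We now replace the noiseless system $M$ by $\lfloor\kappa n\rfloor$ parallel uses of a channel $\cW$, where $\kappa>0$. Entanglement remains free, and the encoder and decoder may act jointly on all copies. Let $F_n(\cW,\kappa,D)$ and $P_n(\cW,\kappa,D)$ be the resulting optimal values.

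\begin{theorem}[Joint source-channel exponent]\label{thm:noisy}
For every source and distortion as in Section~\ref{sec:setup}, every finite-dimensional channel $\cW$, and every $D\ge0$,
\[
\lim_{n\to\infty}-\frac1n\log F_n(\cW,\kappa,D)=\sup_{0<\theta<1}\Big\{e_F(\theta,D)-\kappa\theta\,\tI_{1/(1-\theta)}(\cW)\Big\}.
\]
For a distortion observable, the same holds with $P_n$ and $e_P$. Both exponents are attained by separate source and channel codes. They are positive if and only if $\kappa\,C_E(\cW)<2\Rea(D)$.
\end{theorem}

\begin{proof}
Let $e(\theta)$ denote $e_F(\theta,D)$ or $e_P(\theta,D)$. Put $\ell(\theta)=\log w_\theta(\cW)=\theta\tI_p(\cW)$ and $E^*=\sup_\theta\{e(\theta)-\kappa\ell(\theta)\}$.

We begin by showing that $e$ is concave and $\ell$ is convex. In the following identities, the extrema run over $k\ge1$, $L\ge1$ and subcodes $N'$ of size $L$ on $k$ copies. They also run over $\tau$ with $\Delta(\tau)\le D$ in the first line, and over $d$ in the second:
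\begin{align*}
e_F(\theta,D)&=\inf\tfrac1k\Big(\theta\log L-\log F\big(\cN'(\rho^{\otimes k}),\tau^{\otimes k}\big)\Big),\\
-\log h_\theta(G(\lambda))&=\inf\tfrac1k\Big(\theta\log L+\lambda d-\log\Tr\big[\cN'(\rho^{\otimes k})\{H_k=d\}\big]\Big),\\
\log h_\theta(G)&=\sup\tfrac1k\Big(\log\Tr G^{\otimes k}N'-\theta\log L\Big)\qquad(G\ne0).
\end{align*}
In each line, one inequality follows from $w_\theta(N')\le L^\theta$, combined with \eqref{eq:convF} or Lemma~\ref{lem:dual}. The other follows by letting $k\to\infty$ in \eqref{eq:block}, \eqref{eq:blockP} or Lemma~\ref{lem:split}, respectively.

The first identity shows that $e_F$ is concave in $\theta$. The second shows joint concavity in $(\theta,\lambda)$, so the partial supremum $e_P$ is concave. The third shows that $\log h_\theta(G)$ is convex in $\theta$. Exchanging the two systems and replacing $\theta$ by $1-\theta$, we see that $\ell$ is convex.

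\emph{Achievability.} The concave function $e-E^*$ lies below the convex function $\kappa\ell$. Hence there are real numbers $r,u$ with
\[
e(\theta)-E^*\le r\theta-u\le\kappa\ell(\theta)\qquad(0<\theta<1).
\]
Letting $\theta\to0$ shows that $u\ge0$. As $\ell\ge0$, both inequalities survive if we replace $r$ by $\max\{r,0\}$, so we assume $r\ge0$.

By the left inequality, the source exponent at qubit rate $r/2$ is at most $E^*-u$. The protocols in Theorems~\ref{thm:fidelity} and~\ref{thm:excess} attain this exponent with a classical message taking $L\le2^{nr}$ values. By the right inequality and Theorem~\ref{thm:ly}, applied at rates decreasing to $r/\kappa$, the channel can carry $L$ messages with average success probability $q_n\ge2^{-nu-o(n)}$. A shared uniformly random cyclic shift of the message makes the success probability equal to $q_n$ for every message.

The Choi operator of the concatenated protocol is then at least $q_n$ times that of the source protocol. Its fidelity, or success probability, is therefore at least $2^{-nE^*-o(n)}$.

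\emph{Converse.} Lemmas~\ref{lem:code} and~\ref{lem:dual} give $w_\theta(\cN_n)\le w_\theta(\cW)^{\lfloor\kappa n\rfloor}\le2^{\kappa n\ell(\theta)}$. Inserting this in \eqref{eq:convF} or \eqref{eq:convP} gives the upper bound $2^{-nE^*}$.

\emph{Threshold.} The two preceding theorems show that $\sup_\theta e(\theta)/\theta=2\Rea(D)$. Since $e$ is concave and non-negative, $e(\theta)/\theta$ increases to this value as $\theta\downarrow0$. In the same limit, $\ell(\theta)/\theta$ decreases to $C_E(\cW)$. Thus $e(\theta)>\kappa\ell(\theta)$ for some $\theta$ exactly when $2\Rea(D)>\kappa C_E(\cW)$.
\end{proof}

\section{Discussion and Conclusion}\label{sec:discussion}

We have shown that the assisted rate-distortion function of \cite{KKL} is a strong converse threshold under global error, and we have found the exact exponent below it. The result covers blind and visible sources, all intermediate side information, and quantum references. We add three observations.

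\begin{itemize}
\item By Uhlmann's theorem, $F(\cN(\rho),\tau^{BX})$ is the largest fidelity between $\cN(\psi)$ and an extension of $\tau$ to $BK$. In this language, \eqref{eq:convF} says that extensions entangled across the copies give no advantage in the exponent. This is the additivity statement that separates the mixed problem from the purified problems of \cite{BCRT,Splitting,Decoupling}.

\item For fixed $\theta$, the quantity $2^{-e_F(\theta,D)/2}$ is the maximum of the jointly concave function $\sqrt F$ over a compact convex set. No auxiliary system of unknown dimension appears, and no Koashi--Imoto decomposition has to be computed.

\item For a noiseless message, the converse uses only the fact that $\cN_n$ is a subcode of size $|M|^2$. Codes assisted by no-signalling correlations also have this property \cite{DW}, so such correlations do not improve the exponents in Theorems~\ref{thm:fidelity} and~\ref{thm:excess}.
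\end{itemize}

Our upper bounds remain valid when entanglement is limited, but our codes use it freely. We therefore do not determine the exponent in the unassisted case, or throughout the qubit-entanglement region of \cite{KKL}. We also leave open the speed at which the error vanishes above the threshold, and whether the correction $O(\sqrt{n\log n})$ can be reduced to $O(\log n)$.

\appendix

\subsection{Proof of Lemma~\ref{lem:dual}}

Any statement proved for $f$ and $w$ at all $\theta$ also holds for $g$ and $h$, with the two systems exchanged.

(i) The function $f_N$ is convex in $\sigma$, because $\sigma^{-\theta}$ is operator convex and the norm is convex and monotone on positive operators. With $Y=\sigma^{-\theta/2}N^{1/2}$, duality of Schatten norms gives
\[
f_N(\alpha,\sigma)=\max_\beta\Tr\big[\beta^\theta\,Y^\dagger(\alpha\otimes\1)^{1-\theta}Y\big],
\]
where $\beta$ ranges over states on $SB$. The trace is jointly concave in $(\alpha,\beta)$ by Lieb's theorem. Its maximum over $\beta$ is therefore concave in $\alpha$. Sion's theorem now gives $w_\theta(N)=\max_\alpha\inf_{\sigma>0}f_N(\alpha,\sigma)$. For a channel, $t=1$ in \eqref{eq:renyi}, and (i) follows.

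(ii) We have $\max_\alpha f_N(\alpha,\sigma)=\nu_p(\sigma^{-\theta/2}N\sigma^{-\theta/2})$. Theorem~\ref{thm:djkr} thus gives
\begin{equation}\label{eq:mult}
\max_\alpha f_{N_1\otimes N_2}(\alpha,\sigma_1\otimes\sigma_2)=\max_{\alpha_1}f_{N_1}(\alpha_1,\sigma_1)\ \max_{\alpha_2}f_{N_2}(\alpha_2,\sigma_2).
\end{equation}
Take the infimum over $\sigma_1$ and $\sigma_2$.

(iii) On $SB$ we have $\|\cdot\|_p\ge(|S||B|)^{-\theta}\|\cdot\|_1$. Also $\alpha^{1-\theta}\otimes\sigma^{-\theta}\ge\alpha\otimes\1$. Hence $f_N(\alpha,\sigma)\ge(|S||B|)^{-\theta}\Tr[\alpha\Tr_BN]$, and we maximize over $\alpha$.

(iv) For positive definite states $\alpha,\sigma$, put $Q=\alpha^{\theta-1}\otimes\sigma^\theta$. H\"older's inequality gives
\begin{equation}\label{eq:holder}
\Tr GN\le\big\|Q^{1/2}GQ^{1/2}\big\|_{1/\theta}\,\big\|Q^{-1/2}NQ^{-1/2}\big\|_{p}=g_G(\alpha,\sigma)\,f_N(\alpha,\sigma).
\end{equation}
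Choosing $\alpha$ nearly optimal for $h_\theta(G)$ and $\sigma$ nearly optimal for $w_\theta(N)$, we get $\Tr GN\le h_\theta(G)w_\theta(N)$.

For the opposite direction, first assume $G>0$ and fix $\sigma>0$. The function $g_G(\cdot,\sigma)$ diverges at the boundary of the state space, so it has a minimizer $\alpha>0$. With $Q$ formed from this pair, define
\[
\beta=\frac{(Q^{1/2}GQ^{1/2})^{1/\theta}}{\Tr(Q^{1/2}GQ^{1/2})^{1/\theta}},
\qquad N=Q^{1/2}\beta^{1-\theta}Q^{1/2}>0 .
\]
Then $f_N(\alpha,\sigma)=1$ and $\Tr GN=g_G(\alpha,\sigma)$.

Both $f_N(\cdot,\sigma)$ and $g_G(\cdot,\sigma)$ are positive and smooth on positive definite states. By \eqref{eq:holder}, their product is minimized at $\alpha$. The factor $g_G(\cdot,\sigma)$ is also minimized there. Hence $f_N(\cdot,\sigma)$ is stationary at $\alpha$. It is concave, so $\alpha$ is its maximizer, and $w_\theta(N)\le1$. We have shown that
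\[
\sup_{N\in\cB_\theta}\Tr GN\ge\sup_{\sigma>0}\inf_{\alpha>0}g_G(\alpha,\sigma).
\]
Operator monotonicity gives $g_G(\alpha,(1-\epsilon)\sigma+\epsilon\pi)\ge(1-\epsilon)^\theta g_G(\alpha,\sigma)$, so admitting singular $\sigma$ does not change the right side. By the minimax identity from (i), the right side equals $h_\theta(G)$.

For general $G\ge0$, we have $h_\theta(G)\le h_\theta(G+\epsilon\1)=\sup_{N\in\cB_\theta}\Tr(G+\epsilon\1)N$. The set $\cB_\theta$ is bounded by (iii), so we may let $\epsilon\to0$. This proves $h_\theta(G)=\sup_{N\in\cB_\theta}\Tr GN$.

Exchanging the systems gives $w_\theta(N)=\sup\{\Tr GN:G\ge0,\ h_\theta(G)\le1\}$. So $w_\theta$ is convex and lower semicontinuous. Therefore $\cB_\theta$ is convex and compact, and the supremum over it is attained. \qed

\subsection{Proof of Lemma~\ref{lem:code}}

Below, a singular output state $\sigma$ may be replaced by $(1-\epsilon)\sigma+\epsilon\pi$. This raises $\tD_p$ by at most $-\log(1-\epsilon)$, and we then let $\epsilon\to0$.

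Let $N\le L\,\1\otimes\sigma$ be a subcode. In \eqref{eq:renyi} we have $t\le1$ and $\xi\le(L/t)\,\alpha\otimes\sigma$. Hence $f_N(\alpha,\sigma)\le t\,(L/t)^\theta\le L^\theta$.

Next let $\cN$ be built from $\cW:A'\to B'$, a shared state $\Phi^{A_0B_0}$, an encoder, and a decoder $\mathcal D$. Fix $\sigma>0$ on $B'$ and put $\sigma'=\mathcal D(\sigma\otimes\Phi^{B_0})$. For a pure input $\varphi$ with reference $K$, let $\omega^{KB_0A'}$ be the encoded state. Its marginal on $KB_0$ is $\varphi^K\otimes\Phi^{B_0}$. Therefore
\[
\tD_p\big(\cN(\varphi)\,\|\,\varphi^K\otimes\sigma'\big)
\le\tD_p\big(\cW(\omega)\,\|\,\omega^{KB_0}\otimes\sigma\big)
\le\tfrac1\theta\log\max_\alpha f_{\cW}(\alpha,\sigma).
\]
The first step is data processing under $\mathcal D$. For the second, we purify $\omega$, add the purifying system to the reference, and use data processing and \eqref{eq:renyi}. The state $\sigma'$ does not depend on $\varphi$. Hence $w_\theta(\cN)\le\max_\alpha f_{\cW}(\alpha,\sigma)$, and we take the infimum over $\sigma$.

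The last assertion follows because the identity channel on $M$ is a subcode of size $|M|^2$. \qed

\subsection{Proof of Lemma~\ref{lem:split}}

We may assume $N\ne0$. Choose a vector $v$ on $SBC$, with $|C|=|S||B|$, such that $\Tr_C\proj v=N$. The two marginals of a bipartite vector have the same nonzero spectrum, so
\[
f_N(\alpha,\sigma)=\max_\beta\,\bra v\,\alpha^{1-\theta}\otimes\sigma^{-\theta}\otimes\beta^\theta\,\ket v,
\]
where $\beta$ ranges over states on $C$. Choose $\sigma>0$ with $\max_\alpha f_N(\alpha,\sigma)\le2^{1/k}$. By \eqref{eq:mult}, all states $\alpha$ on $S^k$ and $\beta$ on $C^k$ satisfy
\begin{equation}\label{eq:two}
\bra{v^{\otimes k}}\,\alpha^{1-\theta}\otimes(\sigma^{\otimes k})^{-\theta}\otimes\beta^\theta\,\ket{v^{\otimes k}}\le2 .
\end{equation}

We use Schur--Weyl duality on each of $S^k$, $B^k$ and $C^k$; see, for example, \cite{CM}. Let $\Pi_a$, $\Pi_b$ and $\Pi_c$ be the respective isotypic projectors of the symmetric group. Let $d_a,d_b,d_c$ be the dimensions of the corresponding irreducible representations. With $q=(k+1)^{|C|^2}$, each system has at most $q$ such projectors, and $d_a\le\Tr\Pi_a\le q\,d_a$. By Schur's lemma, every permutation-invariant $Y\ge0$ commutes with $\Pi_a$ and satisfies
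\begin{equation}\label{eq:flat}
Y\Pi_a\le\frac{\Tr Y}{d_a}\,\Pi_a .
\end{equation}
The same statements hold for $b$ and $c$.

For $j=(a,b,c)$, let $v_j=(\Pi_a\otimes\Pi_b\otimes\Pi_c)v^{\otimes k}$, $x_j=\|v_j\|^2$ and $N_j=\Tr_{C^k}\proj{v_j}$. We discard the indices with $x_j=0$. Each $v_j$ is invariant under simultaneous permutations, so all its marginals are permutation invariant. Applying \eqref{eq:flat} on $S^k$ and on $C^k$ gives
\[
t_j\coloneqq\|\Tr_{B^k}N_j\|_\infty\le\frac{x_j}{d_a},
\qquad
\|N_j\|_\infty\le\frac{x_j}{d_c}.
\]
Since $N_j$ is supported in $\1\otimes\Pi_b$, it follows that
\[
N_j\le m_j\,\1\otimes\frac{\Pi_b}{\Tr\Pi_b},\qquad m_j=\frac{x_j\Tr\Pi_b}{d_c}.
\]
Tracing out $B^k$ shows that $t_j\le m_j$. Thus $N_j/t_j$ is a subcode of size $L_j=m_j/t_j\ge1$.

Applying \eqref{eq:flat} to $\sigma^{\otimes k}$ gives $(\sigma^{\otimes k})^{-\theta}\ge d_b^\theta\,\Pi_b$. In \eqref{eq:two}, take $\alpha$ and $\beta$ proportional to $\Pi_a$ and $\Pi_c$. We obtain
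\[
x_j\,(q d_a)^{\theta-1}\,d_b^\theta\,(q d_c)^{-\theta}\le2 .
\]
Consequently,
\begin{equation}\label{eq:piece}
t_jL_j^\theta=t_j^{1-\theta}m_j^\theta\le x_j\,d_a^{\theta-1}(q d_b)^\theta d_c^{-\theta}\le2q^2 .
\end{equation}

Finally, $v^{\otimes k}=\sum_jv_j$ has at most $q^3$ terms, so $N^{\otimes k}\le q^3\sum_jN_j$ by the Cauchy--Schwarz inequality. The properties of a score give $s(N^{\otimes k})\le q^9\max_js(N_j)$. For a maximizing $j$, \eqref{eq:piece} yields
\[
s(N_j/t_j)\ge\frac{L_j^\theta}{2q^{11}}\,s(N^{\otimes k}).
\]
This proves the lemma with $c_0=11|C|^2+1$. \qed

\subsection{Proof of Lemma~\ref{lem:round}}

Rounding by rejection sampling is developed in \cite{OFB}; we give a direct proof of the operator inequality needed here.

Let $N\le L\,\1\otimes\sigma$. If $L=1$, Bob outputs $\sigma$ and we are done. Let $L\ge2$. Alice and Bob share $L$ copies of $\ket\chi=\sum_i\ket i^{B'}\otimes\sigma^{1/2}\ket i^B$, with Alice holding $B'$. On $SB'$ define
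\[
T=\tfrac1L\big(\sigma^{-1/2}N\sigma^{-1/2}\big)^{\mathsf T},
\]
where $\mathsf T$ denotes the full transpose. Then $0\le T\le\1$, and every operator $Y$ on $S$ satisfies
\begin{equation}\label{eq:accept}
\Tr_{SB'}\big[T\,(Y\otimes\proj\chi)\big]=\tfrac1L\,\cN(Y).
\end{equation}
Since $\cN$ is trace non-increasing, the operator $\bra\chi T\ket\chi$ on $S$ is at most $\1/L$. Therefore
\[
Q\coloneqq\bra\chi\sqrt{\1-T}\,\ket\chi\ge\bra\chi(\1-T)\ket\chi\ge(1-1/L)\,\1 ,
\]
and $V=(1-1/L)\,Q^{-1}$ is a positive contraction on $S$.

In round $i=1,\dots,L$, Alice applies to $S$ and her half of the $i$-th pair the instrument with Kraus operators
\[
\sqrt T\ \ \text{(accept)},\qquad
V\sqrt{\1-T}\ \ \text{(continue)},\qquad
\sqrt{\1-V^2}\,\sqrt{\1-T}\ \ \text{(abort)}.
\]
If she accepts in round $i$, she stops and sends $i$. If she aborts or never accepts, she sends $1$. Bob outputs his half of the pair named in the message.

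Let $\mathcal C$ be the CP map on $S$ for the outcome ``continue,'' with the used pair traced out. Compute this trace in a basis containing $\ket\chi$. One Kraus operator of $\mathcal C$ is then $VQ=(1-1/L)\1$, so $\mathcal C-(1-1/L)^2\,\mathrm{id}$ is CP. By \eqref{eq:accept}, acceptance in round $i$ contributes $\frac1L\,\cN\circ\mathcal C^{\,i-1}$ to the overall channel. All other branches contribute CP maps. The overall Choi operator is thus at least
\[
\frac1L\sum_{i=1}^{L}\Big(1-\frac1L\Big)^{2(i-1)}N\ \ge\ \Big(1-\frac1L\Big)^{2(L-1)}N\ \ge\ e^{-2}N\ \ge\ \frac N8 .
\]
This completes the proof. \qed

\end{document}
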